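# Many Short Markov Chains: The Exact Trade-off Between Number and Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Running Markov chains in parallel reduces variance, but each chain is usually thought to need its full burn-in. We show that for reversible chains the number of chains can be traded for their length, and we find the optimal trade-off. Suppose that $N$ processors simulate a chain with spectral gap $\gamma$ from a warm start, to estimate a stationary expectation within $\varepsilon$. Over a wide range of $N$, the least number of sequential steps is asymptotic to $(1-\cos\psi)\log N/(2\pi\gamma)$, where $\psi+\sin\psi=2\pi\log(1/\varepsilon)/\log N$. Independent chains with explicit signed weights attain this value. No adaptive scheme that clones, discards or restarts chains does better. We also determine the optimal length up to absolute constants for every $N$ and for cold starts, and we show that the gain disappears without reversibility.

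## 1 Introduction

Markov chain Monte Carlo is a standard way to compute expectations in Bayesian inference and in energy-based models. Parallel hardware makes it cheap to run very many chains at once. The length of the chains remains expensive, because the steps of a chain are sequential.

Whether many short runs can replace a long one has been debated since [10, 11]. The usual answer is that averaging reduces variance but leaves the initialization bias unchanged, so every chain must pay for burn-in [12, 17, 21]. For a reversible chain with spectral gap $\gamma$ and a warm start, the standard analysis [1, 22] gives accuracy $\varepsilon$ with $N$ chains of length

$$T=O\Big(\frac{\log(1/\varepsilon)}{\gamma}+\frac{1}{\gamma N\varepsilon^2}\Big).\tag{1}$$

The first term does not decrease with $N$. We know of no better guarantee for a general reversible chain given by a simulator, and of no earlier result that decides whether this term is necessary.

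The known ways around burn-in need more than a simulator. Unbiased estimators need a coupling of the kernel, run until two copies meet [14]. Prefetching gains a factor $\log N$ by using the accept–reject structure of Metropolis chains [4]. Parallel Langevin methods evaluate gradients at points of their own choice [2]. Polynomial acceleration of Gibbs sampling applies to Gaussian targets [9], and Markov state models rely on a low-rank description of the dynamics [18].

We formulate the question as a minimax problem over all algorithms that use a simulator, and we solve it. The connection between Chebyshev polynomials and reversible chains is classical [5]. However, a polynomial filter applied to random trajectories amplifies their noise, so we face a problem of stable extrapolation, as in [6]. Pairing a linear estimator with a two-point lower bound follows Donoho [7] and Polyanskiy and Wu [20]. A logarithmic gain from signed weights is also known in the unseen species problem [19]. The new ingredients here are an explicit optimal filter, a matching hard signal, and a realization of that signal by a reversible chain on which branching does not help.

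**Our Contribution.** Write $L=\log(1/\varepsilon)$.

- For warm starts we find the optimal length with its leading constant (Theorem 4). The trade-off curve is a cycloid. With slightly more than $\varepsilon^{-2}$ chains, the burn-in $L/\gamma$ already shrinks by the factor $2/\pi$. With many more, the length behaves as $\pi L^2/(4\gamma\log N)$, which can be far below the relaxation time $1/\gamma$. It eventually saturates at $L/\sqrt{2\gamma}$.
- We determine the optimal length up to absolute constants, jointly in the number of processors, the accuracy, the gap and the quality of the start (Theorem 6).
- We show that ordinary burn-in is optimal for non-reversible chains, however many processors are used (Theorem 5).

**Organization.** Section 2 defines the model. Section 3 constructs the estimators, and Section 4 gives lower bounds for all algorithms. Section 5 combines them for warm starts, and Section 6 treats the general case. Longer proofs are in the Appendix.

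## 2 Preliminaries and Notations

Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. We assume $0<\gamma\le1/8$ and $M\ge2$ throughout. We write $L^2_0(\pi)$ for the mean-zero functions in $L^2(\pi)$.

**Definition 1 (Instances).** An instance in $\mathcal C(\gamma,M)$ consists of:

- a Markov kernel $P$, reversible with respect to $\pi$, whose spectrum on $L^2_0(\pi)$ lies in $[-1,1-\gamma]$;
- an initial law $\nu$ with $\|d\nu/d\pi\|_{L^2(\pi)}^2\le M$;
- a measurable function $f$ with values in $[0,1]$.

The goal is to estimate $\pi f=\int f\,d\pi$. The start is called *warm* when $M$ is a constant.

**Definition 2 (Parallel Algorithms).** An algorithm of *width* $N$ and *depth* $T$ receives $N$ independent draws from $\nu$ and then runs $T$ rounds. In each round it makes at most $N$ calls. A call returns either a fresh draw from $\nu$, or a fresh draw from $P(x,\cdot)$ for a state $x$ obtained before that round. The algorithm sees every state it obtains and the value of $f$ there. It may be randomized and adaptive, and it has no other access to the instance.

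The algorithm is *$\varepsilon$-accurate* on a class if, on each instance, its output is within $\varepsilon$ of $\pi f$ with probability at least $3/4$. We write $T^*=T^*(N,\varepsilon,\gamma,M)$ for the least depth of an $\varepsilon$-accurate algorithm of width $N$ on $\mathcal C(\gamma,M)$.

**Remark 1.** A state may be extended many times. The model therefore includes splitting, resampling and restarts, as well as independent chains.

**Definition 3 (Cycloid Function).** For $m>0$ and $0<\ell\le\pi m/2$, let $\tau_m(\ell)$ be the solution $\tau\in(0,m]$ of

$$\ell=\int_0^\tau\sqrt{m/s-1}\,ds .$$

Equivalently, by the substitution $s=m\sin^2 u$,

$$\tau=m\sin^2\varphi,\qquad \ell=m(\varphi+\sin\varphi\cos\varphi),\qquad 0<\varphi\le\pi/2.\tag{2}$$

**Proposition 1.** *We have $\ell^2/(4m)\le\tau_m(\ell)\le\ell^2/m$. If $\ell'/\ell\to1$ and $m'/m\to1$ along admissible pairs, then $\tau_{m'}(\ell')/\tau_m(\ell)\to1$.*

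*Proof.* The integral is at most $2\sqrt{m\tau}$, and (2) gives $\ell\ge m\sin\varphi=\sqrt{m\tau}$. By (2), the ratio $m\tau/\ell^2$ is a function of $\ell/m$. It extends to a positive, uniformly continuous function on $[0,\pi/2]$, with value $1/4$ at $0$. ∎

## 3 Extrapolation Methods

Let $p(\lambda)=\sum_{k=0}^Tc_k\lambda^k$ be a real polynomial, and put $\|p\|_1=\sum_k|c_k|$. Run $N$ independent chains $X^1,\dots,X^N$ from $\nu$ and output

$$\widehat f_p=\frac1N\sum_{i=1}^N\sum_{k=0}^Tc_kf(X^i_k).$$

We call $p$ a *filter*. Let $\operatorname{err}(p)$ be the largest root mean square error of $\widehat f_p$ on $\mathcal C(\gamma,M)$. If $\operatorname{err}(p)\le\varepsilon/2$, the estimator is $\varepsilon$-accurate by Markov's inequality.

**Proposition 2 (Error of a filter).**

$$\operatorname{err}(p)\le|p(1)-1|+\frac{\sqrt M}{2}\max_{[-1,1-\gamma]}|p|+\frac{\|p\|_1}{2\sqrt N}.$$

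*Proof.* The mean of $\widehat f_p$ is $p(1)\pi f+\langle d\nu/d\pi,\,p(P)(f-\pi f)\rangle_\pi$, and $\|f-\pi f\|_{L^2(\pi)}\le1/2$. The spectral theorem bounds the bias by the first two terms. Each $f(X^i_k)$ has standard deviation at most $1/2$, which gives the third. ∎

Nonnegative weights with sum one satisfy $p(1-\gamma)\ge(1-\gamma)^T$. A filter must therefore use both signs to shorten burn-in.

### 3.1 Chebyshev Filters

Let $C_k$ be the Chebyshev polynomial of the first kind. The normalized polynomial below comes from the Chebyshev semi-iterative method [13].

**Proposition 3.** *Let $u$ be a polynomial with nonnegative coefficients, with $|u|\le1$ on $[-1,1-\gamma]$ and $u(1)=\cosh\Delta$ for some $\Delta>0$. Then $p=C_k(u)/\cosh(k\Delta)$ satisfies*

$$\operatorname{err}(p)\le\sqrt M\,e^{-k\Delta}+\frac{3^k}{2\sqrt N}.$$

*Proof.* We have $p(1)=1$, and $|p|\le2e^{-k\Delta}$ on $[-1,1-\gamma]$. The three-term recurrence gives $\|C_k\|_1\le3^k$, so $\|C_k(u)\|_1\le3^k\cosh^k\Delta\le3^k\cosh(k\Delta)$. Apply Proposition 2. ∎

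A useful choice is

$$u=y/\rho,\qquad y=\Big(\frac{1+\lambda}{2}\Big)^s,\qquad\rho=(1-\gamma/2)^s.\tag{3}$$

The integer $s$ is a free parameter that sets the effective gap $1-\rho$. A larger $s$ requires longer chains but allows a smaller $k$, and hence fewer chains.

**Remark 2.** Suppose the gap is overestimated, so that some eigenvalue has $y\in(\rho,1)$. Liu and Belkin [16, Theorem 9] show that $0<C_k(y/\rho)/C_k(1/\rho)<y^k$ there, for $k\ge2$. The filter still damps that mode more than $ks$ lazy steps would.

### 3.2 The Optimal Filter

Chebyshev filters give the right order of $T^*$. For the leading constant we use a different family. Define

$$\omega(\eta)=\cos(m\eta-\tau\tanh\eta)\operatorname{sech}^2\eta,\qquad H(\sigma)=\int_{\mathbb R}e^{-\sigma\operatorname{sech}\eta}\,\omega(\eta)\,d\eta.$$

**Theorem 1 (Spectral response).** *Let $2\le\ell\le\pi m/2$, $\tau=\tau_m(\ell)$ and $\Gamma=e^{\ell-2}/\ell^2$. Then*

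$$\sup_{\sigma\ge\tau}|H(\sigma)|\le11\,m\,e^{-\pi m/2},\qquad H(0)\ge2\pi m\,e^{-\pi m/2}\,\Gamma.$$

Given a horizon $S>0$, define the weights

$$c_k=\frac1{H(0)}\int_{\mathbb R}e^{-S\operatorname{sech}\eta}\,\frac{(S\operatorname{sech}\eta)^k}{k!}\,\omega(\eta)\,d\eta.\tag{4}$$

Their generating function is $\sum_{k\ge0}c_k\lambda^k=H(S(1-\lambda))/H(0)$.

**Corollary 1.** *Let $m=(\log N)/\pi$, $2\le\ell\le\frac12\log N$, $\tau=\tau_m(\ell)$ and $S\ge\tau/\gamma$. Let $p$ have the coefficients (4), truncated at a degree $T\ge S+\sqrt{S\log N}+\log N$. Then*

$$\operatorname{err}(p)\le15\sqrt M\,\ell^2e^{-\ell}.$$

**Remark 3.** The weights depend only on $N$, $\ell$ and $S$. They can be fixed from the budget and the target accuracy, and they then work for every chain with gap at least $\tau/S$.

## 4 Spectral-level Lower Bounds

A general algorithm can use higher moments of the trajectories, or clone chains that behave unusually. The next theorem gives chains on which all it can detect is a drift in the mean.

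**Theorem 2 (Hard pairs).** *Let $A$ be a real square matrix with $\|A\|\le1-\gamma$, and let $w,h$ be vectors of norm at most one. Let $a\in(0,1]$ and $\lambda_0\in[0,1-\gamma]$. Put $F(t)=\langle w,A^th\rangle-a$, and suppose that*

$$NT\,\big(F(t+1)-\lambda_0F(t)\big)^2\le1-\lambda_0\qquad\text{for }t=0,\dots,T-1.\tag{5}$$

*If $A$ is symmetric, no algorithm of width $N$ and depth $T$ is $(a/24)$-accurate on $\mathcal C(\gamma,2)$. For general $A$, the same holds on the class $\mathcal C'(\gamma,2)$, in which $P$ is only required to preserve $\pi$ and have norm at most $1-\gamma$ on $L_0^2(\pi)$.*

We thus look for a combination of decaying modes that stays close to a constant $a$ until time $T$. Three choices give three bounds.

**Theorem 3 (Lower bounds on depth).** *Let $\varepsilon<1/24$, $\ell=\log\frac1{24\varepsilon}$ and $g=-\log(1-\gamma)$. There is an absolute constant $c>0$ such that:*

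*(a) $T^*>1/(576\,\gamma N\varepsilon^2)$;*

*(b) $T^*>\ell/\operatorname{arcosh}\frac1{1-\gamma}$;*

*(c) $T^*>\tau_m(\ell)/g$ for every $m$ with $\pi m/2\ge\ell+2$ and $c\,m^{-7}e^{\pi m}\ge N$.*

Part (a) is the Monte Carlo cost, and part (b) holds for every width. Part (c) matches Corollary 1.

## 5 Analysis in the Warm-start Regime

**Theorem 4 (Exact trade-off).** *Fix $M$. Let $\varepsilon\to0$ and $\gamma\to0$ at arbitrary relative speeds, and put $L=\log(1/\varepsilon)$.*

*(a) Suppose $N\ge\varepsilon^{-2}L^6$ and $\log N=o(L/\sqrt\gamma)$. Let $\psi\in(0,\pi)$ solve $\psi+\sin\psi=2\pi L/\log N$. Then*

$$T^*=(1+o(1))\,\frac{1-\cos\psi}{\psi+\sin\psi}\cdot\frac L\gamma .$$

*(b) Suppose $\log N\ge2L/\sqrt\gamma$. Then $T^*=(1+o(1))\,L/\sqrt{2\gamma}$.*

*In both cases a filter on independent chains attains the bound.*

For $N=\varepsilon^{-\beta}$, part (a) gives the following fractions of the ordinary burn-in $L/\gamma$.

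| $\beta$ | $\downarrow2$ | $3$ | $4$ | $10$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\lim\gamma T^*/L$ | $2/\pi$ | $0.292$ | $0.208$ | $0.079$ | $\sim\pi/(4\beta)$ |

These are limits. At moderate accuracy the factor $\ell^2$ in Corollary 1 is not negligible.

### 5.1 Discussion on Reversibility

Ordinary burn-in of length $T$ has bias at most $\sqrt M(1-\gamma)^T/2$ on the non-reversible class $\mathcal C'(\gamma,M)$. On that class it cannot be improved beyond a constant factor in the error when the start is warm.

**Theorem 5 (No gain without reversibility).** *For every $N$, an algorithm of depth $T$ that is $\varepsilon$-accurate on $\mathcal C'(\gamma,2)$ must have $\varepsilon>(1-\gamma)^T/96$.*

## 6 Arbitrary Widths and Cold Starts

**Theorem 6 (Optimal depth in all regimes).** *There is an absolute constant $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, $\gamma\le1/8$, $M\ge2$ and $N\ge1$,*

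$$T^*\asymp\frac1{\gamma N\varepsilon^2}+\frac{L_M^2}{\gamma\,(L_M+\log N)}+\frac{L_M}{\sqrt\gamma},\qquad L_M=\log\frac M\varepsilon.$$

As $N$ grows, the speedup is linear while the first term dominates. The depth then stays of order $L_M/\gamma$ until $\log N$ exceeds $L_M$. From there it falls in proportion to $1/\log N$, until it reaches the last term. In particular, the usual view of burn-in is correct for very cold starts: if $M=e^{d}$, then $e^{O(d)}$ processors shorten burn-in by at most a constant factor.

Outside the two ranges of Theorem 4 we determine only the order of $T^*$. Our lower bounds concern simulator access, so they do not limit methods that use the structure of a particular kernel.

## A Appendix: Proofs of the Theorems

**Lemma 1.** *Let $\eta=\xi+i\theta$ with $0\le\theta<\pi/2$. Then $|\cosh\eta|^2=\sinh^2\xi+\cos^2\theta$, both $\cosh\eta$ and $\operatorname{sech}\eta$ have positive real part, and*

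$$0\le\operatorname{Re}\operatorname{sech}\eta-\operatorname{Im}\tanh\eta\le\cos\theta.$$

*Proof.* We have $\cosh\eta=\cosh\xi\cos\theta+i\sinh\xi\sin\theta$. Its squared modulus is $D=\sinh^2\xi+\cos^2\theta=\cosh^2\xi-\sin^2\theta$. Also $\operatorname{Re}\operatorname{sech}\eta=\cosh\xi\cos\theta/D$ and $\operatorname{Im}\tanh\eta=\sin\theta\cos\theta/D$. The difference is $\cos\theta/(\cosh\xi+\sin\theta)$. ∎

Call an algorithm *blind* if it sees only the values of $f$ and refers to states by their order of creation.

**Lemma 2.** *Suppose an algorithm is $\varepsilon$-accurate on $\mathcal C(\gamma,M)$ or on $\mathcal C'(\gamma,M)$. Take two instances of that class on $\mathbb R^d$. Then some blind algorithm of the same width and depth has error at most $\varepsilon$ with probability at least $2/3$ on each.*

*Proof.* Draw independent shifts $R_1,\dots,R_K\sim\mathcal N(0,\sigma^2I)$. Replace each state $z$ by $(j,z+R_j)$, where the tag $j$ is drawn uniformly from $\{1,\dots,K\}$ at the start and afresh at every step. Evaluate $f$ at $z$. For fixed shifts, this chain is isomorphic to the product of $P$ with an i.i.d. chain. It therefore belongs to the same class and has the same answer, so the given algorithm succeeds on it with probability at least $3/4$.

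The blind algorithm runs the given one with the true values of $f$. In place of states it supplies independent pairs $(j,\zeta)$, with $j$ uniform and $\zeta\sim\mathcal N(0,\sigma^2I)$.

There are at most $Q=N(T+1)$ states, so a tag repeats with probability at most $Q^2/K$. Until a tag repeats, each shift is fresh. Then $z+R_j$ and $\zeta$ can be coupled to agree except with probability $\min(1,\|z\|/\sigma)$.

All states can be read from a finite forest sampled in advance, with $Q$ roots, $Q$ children per internal node and height $T$. The expected sum of $\min(1,\|z\|/\sigma)$ over this forest tends to zero as $\sigma\to\infty$. For large $K$ and $\sigma$, the two runs therefore agree with probability at least $11/12$ on each instance. ∎

### A.1 Proof of Theorem 1

The hypotheses imply $m>1$. By symmetry in $\eta$,

$$H(\sigma)=\int_{\mathbb R}\exp\big(-\sigma\operatorname{sech}\eta+im\eta-i\tau\tanh\eta\big)\operatorname{sech}^2\eta\,d\eta.$$

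*Step 1. The bound for $\sigma\ge\tau$.* The integrand is analytic for $0\le\operatorname{Im}\eta<\pi/2$. At $\eta=\xi+i\theta$, Lemma 1 shows that the exponent has real part

$$-\sigma\operatorname{Re}\operatorname{sech}\eta+\tau\operatorname{Im}\tanh\eta-m\theta\le-m\theta.$$

Since $\operatorname{sech}^2\eta$ decays as $|\xi|\to\infty$, we may move the contour to $\theta=\pi/2-1/m$. This gives

$$|H(\sigma)|\le e^{-m\theta}\int_{\mathbb R}\frac{d\xi}{\xi^2+\cos^2\theta}=\frac{e\pi\,e^{-\pi m/2}}{\sin(1/m)}\le11\,m\,e^{-\pi m/2}.$$

*Step 2. The bound at $\sigma=0$.* Put

$$Y(s)=\int_{\mathbb R}e^{i(m\eta-s\tanh\eta)}\operatorname{sech}^2\eta\,d\eta.$$

This function is real for real $s$, and $H(0)=Y(\tau)$. The Fourier transform of $\operatorname{sech}^2$ gives

$$Y(0)=\frac{\pi m}{\sinh(\pi m/2)}\ge2\pi m\,e^{-\pi m/2}.$$

The $\eta$-derivative of the integrand has integral zero. With $v=\tanh\eta$, this says

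$$\int_{\mathbb R}\big[-2v+im-is(1-v^2)\big]\,e^{i(m\eta-sv)}\operatorname{sech}^2\eta\,d\eta=0,$$

which is $sY''+2Y'=(m-s)Y$. Hence $y(s)=sY(s)/Y(0)$ solves the classical Coulomb wave equation

$$y''=qy,\qquad q(s)=m/s-1,\qquad y(0)=0,\quad y'(0)=1.$$

On $(0,m]$ we have $q\ge0$, so $y$ is convex and increasing, and $y(s)\ge s$. The function $(y')^2-qy^2$ tends to $1$ at $0$ and has derivative $-q'y^2\ge0$. Thus $y'\ge\sqrt q\,y$.

Proposition 1 gives $1/m\le\tau\le\ell^2/m$, and $\int_0^{1/m}\sqrt q\le2$. Integrating $y'/y$ from $1/m$ to $\tau$ gives $y(\tau)\ge e^{\ell-2}/m$. Therefore

$$\frac{Y(\tau)}{Y(0)}=\frac{y(\tau)}{\tau}\ge\frac{e^{\ell-2}}{m\tau}\ge\Gamma.\qquad∎$$

### A.2 Proof of Corollary 1

Since $\int|\omega|\le2$ and $e^{\pi m/2}=\sqrt N$, Theorem 1 gives

$$\sum_{k\ge0}|c_k|\le\frac2{H(0)}\le\frac{\sqrt N}{\pi\Gamma}.$$

A Poisson variable with mean at most $S$ exceeds $S+\sqrt{2Sx}+x/3$ with probability at most $e^{-x}$ [3, Chapter 2]. Taking $x=\frac12\log N$ gives $\sum_{k>T}|c_k|\le1/(\pi\Gamma)$. In particular, $|p(1)-1|\le1/(\pi\Gamma)$.

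For $\lambda\in[-1,1-\gamma]$ we have $S(1-\lambda)\ge\tau$, so

$$|p(\lambda)|\le\frac{11}{2\pi\Gamma}+\frac1{\pi\Gamma}.$$

Proposition 2 now gives $\operatorname{err}(p)\le2\sqrt M/\Gamma\le15\sqrt M\,\ell^2e^{-\ell}$. ∎

### A.3 Proof of Theorem 2

*Step 1. The two instances.* Both use the following chain on pairs $(Z,Z_0)$, driven by independent standard Gaussian noise:

$$Z'=AZ+(I-AA^\top)^{1/2}\zeta,\qquad Z_0'=\lambda_0Z_0+\sqrt{1-\lambda_0^2}\,\zeta_0.$$

Its invariant law $\pi$ is standard Gaussian. On the $n$-th Hermite chaos, $P$ acts as the $n$-th symmetric tensor power of $A^\top\oplus\lambda_0$ [15, Chapter 4]. So its norm on $L_0^2(\pi)$ is at most $1-\gamma$, and it is reversible when $A$ is symmetric.

Instance 0 has $\nu_0=\pi$ and $f_0=\mathbf 1\{\langle w,Z\rangle+Z_0\le0\}$. Instance 1 has

$$\nu_1=\mathcal N\big(\tfrac13(h,-F(0)),\,I\big),\qquad f_1=\mathbf 1\{\langle w,Z\rangle+Z_0\le a/3\}.$$

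Since $|F(0)|\le2$, we have $\|d\nu_1/d\pi\|_{L^2(\pi)}^2\le e^{5/9}<2$. Under $\pi$, the variable $\langle w,Z\rangle+Z_0$ is a centered Gaussian with variance in $[1,2]$. Hence

$$\pi f_1-\pi f_0\ge\frac a3\cdot\frac{e^{-1/18}}{\sqrt{4\pi}}>\frac a{12}.$$

If an $(a/24)$-accurate algorithm existed, Lemma 2 would give a blind algorithm whose two output laws are at total variation distance at least $1/3$.

*Step 2. A change of variables.* The *age* of a state is the number of transitions since its ancestor was drawn from the initial law. In instance 0, put $(W,W_0)=(Z,Z_0)$. In instance 1, for a state of age $t$, put

$$W=Z-\tfrac13A^th,\qquad W_0=Z_0+\tfrac13F(t).$$

In both instances the observed value is $\mathbf 1\{\langle w,W\rangle+W_0\le0\}$. In both, a fresh draw makes $(W,W_0)$ standard Gaussian, and $W$ has the same transition law. The only difference is that, in instance 1, a transition from age $t$ adds $\frac13(F(t+1)-\lambda_0F(t))$ to $W_0$.

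*Step 3. The information bound.* Consider the record of the blind algorithm's random seed and all the pairs $(W,W_0)$. Its choices are the same functions of the past record in both instances. Given the past, a fresh draw contributes zero Kullback–Leibler divergence. A transition from age $t\le T-1$ contributes

$$\frac{(F(t+1)-\lambda_0F(t))^2}{18(1-\lambda_0^2)}.$$

There are at most $NT$ transitions. By the chain rule and (5), the total divergence is at most $1/18$. Pinsker's inequality bounds the total variation distance by $1/6$, a contradiction. ∎

### A.4 Proof of Theorem 3

Let $\mu$ be a signed measure on $[-(1-\gamma),1-\gamma]$ with total variation norm at most one. Its moment vector of orders $0,\dots,T$ lies in the convex hull of the compact set of vectors $\pm(1,\lambda,\dots,\lambda^T)$. By Carathéodory's theorem, a finite sum $\sum_j\mu_j\delta_{\lambda_j}$ with $\sum_j|\mu_j|\le1$ has the same moments. Take

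$$A=\operatorname{diag}(\lambda_j),\qquad w_j=\sqrt{|\mu_j|},\qquad h_j=\operatorname{sign}(\mu_j)\,w_j.$$

Then Theorem 2 applies with $F(t)=\int\lambda^t\,d\mu-a$ for $0\le t\le T$.

**Part (a).** Take $\mu=0$, $a=24\varepsilon$ and $\lambda_0=1-\gamma$. Condition (5) holds whenever $NT\gamma a^2\le1$. This also rules out $T=0$, so we assume $T\ge1$ below.

**Part (b).** Let $\cosh\Delta=1/(1-\gamma)$, and suppose $T\le\ell/\Delta$. Let $b_0,\dots,b_T$ be the Lagrange basis for the nodes $\lambda_j=(1-\gamma)\cos(j\pi/T)$. Then $\sum_jb_j(1)\lambda_j^t=1$ for $t\le T$.

The sign of $b_j(1)$ is $(-1)^j$. Interpolating $C_T(\lambda/(1-\gamma))$ therefore gives $\sum_j|b_j(1)|=\cosh(T\Delta)$. Take $a=1/\cosh(T\Delta)\ge24\varepsilon$ and $\mu=a\sum_jb_j(1)\delta_{\lambda_j}$. Then $F$ vanishes on $\{0,\dots,T\}$, and (5) holds.

**Part (c).** Let $\tau=\tau_m(\ell)$, with $\varphi$ as in (2). Put $S=\tau/g$, and suppose $1\le T\le S$. From $m\varphi\le\ell\le\pi m/2-2$ we get $m>1$ and $\varphi\le\pi/2-2/m$.

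*Step 1. The signal.* Define

$$r(\eta)=m(\cosh\eta-\cos^2\varphi\,\operatorname{sech}\eta),\qquad b(\eta)=\frac{\varphi\,e^{-\eta^2-\varphi^2}}{\pi(\eta^2+\varphi^2)},$$

$$G(s)=\int_{\mathbb R}\exp\Big(-s\,r(\eta)+im\big(\eta+\cos^2\varphi\,\tanh\eta\big)\Big)\,b(\eta)\,d\eta,\qquad0\le s\le1.$$

On the real line, $r$ and $b$ are even, $r\ge\tau$, and $\int|b|\le1$. The phase is odd, so it can be replaced by its cosine. Substituting $\lambda=e^{-r(\eta)/S}\le1-\gamma$ gives $G(t/S)=\int\lambda^t\,d\mu$, where $\mu$ is a real signed measure on $[0,1-\gamma]$ of norm at most one.

*Step 2. The signal is almost constant.* At $\eta=\xi+i\theta$ with $0\le\theta<\pi/2$, Lemma 1 bounds the real part of the exponent:

$$-sm\operatorname{Re}\cosh\eta+m\cos^2\varphi\,\big(s\operatorname{Re}\operatorname{sech}\eta-\operatorname{Im}\tanh\eta\big)-m\theta\le m\cos\theta-m\theta.$$

By the Gaussian decay of $b$, we may move the contour to $\theta=\pi/2-1/m$. We cross one pole, at $i\varphi$. There $r=0$, the exponent equals $-\ell$ by (2), and $2\pi i\operatorname{Res}b=1$. Hence $G(s)-e^{-\ell}$ equals the integral over the new line.

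On that line the exponential has modulus at most $e^{2-\pi m/2}$. Since $|\eta-i\varphi|\ge1/m$ and $|\eta+i\varphi|\ge2\varphi$, we have $|b|\lesssim me^{-\xi^2}$. Also

$$|r|\le m(\cosh\xi+1/\cos\theta)\lesssim m^2\cosh\xi.$$

Differentiation in $s$ multiplies the integrand by $-r$. Therefore, for some $\delta\lesssim m^3e^{-\pi m/2}$,

$$|G(s)-e^{-\ell}|\le\delta\quad\text{and}\quad|G'(s)|\le\delta\qquad\text{on }[0,1].$$

*Step 3. Checking (5).* Take $a=e^{-\ell}=24\varepsilon$ and $\lambda_0=e^{-m/S}$. Since $m\ge\tau$, we have $\lambda_0\le1-\gamma$. Since $m,S\ge1$, we have $1/(2S)\le1-\lambda_0\le m/S$. With $F(t)=G(t/S)-a$,

$$|F(t+1)-\lambda_0F(t)|\le\delta/S+(1-\lambda_0)\delta\le3(1-\lambda_0)\delta.$$

Thus (5) holds if $9Nm\delta^2\le1$. This follows from $N\le c\,m^{-7}e^{\pi m}$ for a small absolute constant $c$. ∎

### A.5 Proof of Theorem 4

**Part (a).** Put $m=(\log N)/\pi$. By (2) with $\psi=2\varphi$, the claim is that $T^*\sim\tau_m(L)/\gamma$.

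For the upper bound, apply Corollary 1 with $\ell=L+3\log L\le\frac12\log N$ and $S=\tau_m(\ell)/\gamma$. The error is at most $15\sqrt M\,\ell^2L^{-3}\varepsilon=o(\varepsilon)$. By Proposition 1,

$$\frac{\log N}{S}\lesssim\frac{\gamma\log^2N}{L^2}\to0.$$

The required depth is therefore $(1+o(1))S\sim\tau_m(L)/\gamma$.

For the lower bound, apply Theorem 3(c) with $m'=m+3\log m$. Both of its hypotheses eventually hold, because $\pi m/2\ge L$ and $3\pi>7$. Hence $T^*>\tau_{m'}(L-\log24)/g$. This is asymptotic to $\tau_m(L)/\gamma$, by Proposition 1 and $g\sim\gamma$.

**Part (b).** The lower bound is Theorem 3(b), since $\operatorname{arcosh}\frac1{1-\gamma}\sim\sqrt{2\gamma}$.

For the upper bound, apply Proposition 3 with $u=(2\lambda+\gamma)/(2-\gamma)$, for which $\Delta\sim\sqrt{2\gamma}$. Take $k=\lceil\log(4\sqrt M/\varepsilon)/\Delta\rceil\sim L/\sqrt{2\gamma}$. The first error term is at most $\varepsilon/4$. Since $(\log3)/\sqrt2<0.8$, the second is eventually at most $e^{-0.2L/\sqrt\gamma}=o(\varepsilon)$. ∎

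### A.6 Proof of Theorem 5

Put $\rho=1-\gamma$, $K=\lceil1/\gamma\rceil$ and $d=T+K$, and index coordinates by $0,\dots,d-1$. Let $(Az)_j=\rho z_{j+1}$, with $z_d=0$. Let $w_j=K^{-1/2}$ for $j<K$, and $w_j=0$ otherwise. Let $h_j=b\rho^{-j}$, with $b>0$ chosen so that $\|h\|=1$. Summing the geometric series gives $b\ge\sqrt\gamma\,\rho^{d-1}$.

For $t\le T$ and $j<K$ we have $(A^th)_j=h_j$. So $F$ vanishes on $\{0,\dots,T\}$ when $a=\langle w,h\rangle$. Moreover,

$$a\ge b\sqrt K\ge\rho^{T+K-1}\ge\rho^T/4.$$

Theorem 2 completes the proof. ∎

### A.7 Proof of Theorem 6

*Step 1. Upper bound when $\log N\le10L_M$.* Run the lazy chain $(I+P)/2$ for $\lceil4L_M/\gamma\rceil$ steps. Its total variation distance from $\pi$ is then at most $\frac12\sqrt Me^{-2L_M}\le\varepsilon^2/5$. Average $f$ over the next $n=\lceil25/(\gamma N\varepsilon^2)\rceil$ steps.

In stationarity this average has variance at most $1/(\gamma n)$. In our run it therefore has bias at most $\varepsilon^2/5$ and variance at most $1/(\gamma n)+\varepsilon^2/5$. The mean of $N$ copies has mean square error at most $\varepsilon^4/25+\varepsilon^2/25+\varepsilon^2/5\le\varepsilon^2/4$. The depth has the required order, because $L_M/\gamma\asymp L_M^2/(\gamma(L_M+\log N))$ in this case.

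*Step 2. Upper bound when $\log N>10L_M$.* Use Proposition 3 with the choice (3), where

$$k=\Big\lfloor\min\Big(\frac{\log N}4,\frac{L_M}{\sqrt\gamma}\Big)\Big\rfloor,\qquad s=\Big\lceil\frac{4L_M^2}{\gamma k^2}\Big\rceil.$$

From $e^{\Delta^2/2}\ge\cosh\Delta\ge e^{\gamma s/2}$ we get $k\Delta\ge2L_M$. Also $3^k/\sqrt N\le N^{-1/5}\le e^{-2L_M}$. The error is thus at most $\varepsilon^2\le\varepsilon/2$. The depth is

$$ks\le k+\frac{4L_M^2}{\gamma k}\lesssim\frac{L_M}{\sqrt\gamma}+\frac{L_M^2}{\gamma\log N}.$$

*Step 3. Lower bounds from Theorem 3.* Part (a) gives the first term for every $M$. Suppose $M\le1/\varepsilon$, so that $L_M\asymp\log\frac1{24\varepsilon}$. Part (b) gives the third term. For the second, use part (c) with $m$ a large constant multiple of $L_M+\log N$, together with $\tau_m(\ell)\ge\ell^2/(4m)$ and $g\le2\gamma$.

*Step 4. A hard chain when $M>1/\varepsilon$.* Now $L_M\asymp\log M$, and $M>1/\varepsilon_0$ is large. Put

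$$v=\sqrt{2\gamma}\le\tfrac12,\qquad K=\lceil1/v\rceil,\qquad R=\Big\lfloor\frac{\log M}{6v}\Big\rfloor,\qquad n=R+2K.$$

Consider the walk on $\{1,\dots,n\}$ that attempts a step $\pm1$ with probabilities $(1\pm v)/2$, and stays put if the step would leave the interval. It is reversible with $\pi(j)\propto r^j$, where $r=(1+v)/(1-v)\in[e^{2v},e^{3v}]$. Its nontrivial eigenvalues are $\sqrt{1-v^2}\cos(j\pi/n)$ for $1\le j<n$ [8, Section XVI.3]. They are at most $1-\gamma$.

Let $B_0$ be the first $K$ states and $B_1$ the last $K$. Then $\pi(B_1)\ge1-r^{-K}\ge1-e^{-2}$. Let $\nu$ be $\pi$ conditioned on $B_0$. For small $\varepsilon_0$,

$$\|d\nu/d\pi\|_{L^2(\pi)}^2=\frac{r^{R+K}}{\pi(B_1)}\le105\sqrt M\le M.$$

Apply Lemma 2 to the instances $f=0$ and $f=\mathbf 1_{B_1}$. The two runs of the blind algorithm agree until a state falls in $B_1$. So the run with $f=0$ must reach $B_1$ with probability at least $1/3$. In particular, $T>R\gtrsim L_M/\sqrt\gamma$.

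*Step 5. Branching cannot reach $B_1$ quickly.* When $f=0$, the forest of calls depends only on the algorithm's seed. Fix the seed and merge all roots. This gives a tree of height at most $T$ with at most $NT$ edges.

Let $U_x$ be the sum of the centered attempted steps on the path to a vertex $x$. Count displacement from the last blocked downward step on this path, or from the root if there is none. This shows that the state at $x$ is at most $K+vT+2\max_y|U_y|$.

By Hoeffding's lemma, $U$ has sub-Gaussian increments for the square root of the tree distance. An Euler tour shows that $1+2NT/u^2$ balls of radius $u$ in this metric cover the tree. Dudley's entropy bound [3, Chapter 13] gives

$$\mathbb E\max_y|U_y|\lesssim\int_0^{\sqrt T}\sqrt{\log(1+2NT/u^2)}\,du\lesssim\sqrt{T\log(2N)}.$$

Reaching $B_1$ requires $2\max_y|U_y|\ge R-vT$. By Markov's inequality, $R\lesssim vT+\sqrt{T\log(2N)}$. Therefore

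$$T\gtrsim\min\Big(\frac Rv,\frac{R^2}{\log(2N)}\Big)\gtrsim\frac{L_M^2}{\gamma\,(L_M+\log N)}.\qquad∎$$
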